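# Noise-Stable Generator Matrices for Source Coding Based Channel Estimation: A Threshold at Five Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lossless binary source code can be used to measure a sparse millimeter-wave channel by reading its generator matrix over the complex field. Row operations over $\mathbb F_2$ preserve the code, but they change the complex matrix and its sensitivity to noise. This paper asks whether row operations alone can make *every* code robust, without adding a measurement or giving up a path. For channels with at most $L$ paths, the answer changes at $L=5$. If $L\ge5$ and there are at least $3L$ antennas, every code with $m$ rows has a generator matrix whose noise amplification is $O(1/\sqrt m)$. The constant is absolute and the order is optimal. If $L\le4$, such a guarantee requires more measurements than the entropy bound, and we determine the exact factor for channel models that allow at least half of all $L$-path supports. Below this factor, there are codes for which every generator matrix amplifies noise.

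**Index Terms:** Channel Estimation, Source Coding, Sparse Recovery, Noise Amplification, Littlewood–Offord Theory.

## I. Introduction

Millimeter-wave channels contain few propagation paths, so they can be estimated from far fewer measurements than there are antennas. Shabara, Ekici and Koksal [1] design these measurements using binary source codes. They show that a matrix which distinguishes the possible channel supports over $\mathbb F_2$ also distinguishes the channels themselves over $\mathbb C$.

A code with $m$ rows has more than $2^{m^2-2}$ generator matrices. They are interchangeable for compressing bits, and they all give unique noiseless measurements. However, they produce different beam patterns and respond differently to noise. This work studies the question: ***does every code have a generator matrix that is optimally robust to noise?***

We measure robustness by the *stability* $\sigma(G)$, the least ratio of the distance between two measurement vectors to the distance between their channels. The worst-case noise amplification is $1/\sigma(G)$, up to a factor of two, and always $\sigma(G)\le\sqrt m$. Our contributions are the following.

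- For $L\ge5$ paths, we show that almost every generator matrix of every code has $\sigma(G)\ge c\sqrt m$ (Theorem 1).
- For the general support families of [1], we obtain $\sigma(G)\ge c(\delta)$ whenever no channel has more than $(1-\delta)m/2$ paths (Theorem 4).
- For $L\le4$, we find the sharp number of measurements at which stability of order $\sqrt m$ becomes guaranteed. Our converse holds for all generator matrices of a code simultaneously (Theorem 5).
- We show that BCH codes exhibit the threshold: for $L\le4$, almost all their generator matrices have $\sigma(G)\le\sqrt2$ (Theorem 7).

*Notations:* We write $[n]=\{1,\dots,n\}$. The vector $\mathbf 1_S$ is the indicator of $S$, $\mathbf 1$ is the all-ones vector, and $e_i$ is a standard basis vector. The columns of $G$ indexed by $U$ form $G_U$. Unmarked norms are Euclidean or operator norms, and logarithms are to base two.

## II. Related Work

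**Coding:** Beam discovery with binary codes was introduced in [2] and recast as source compression in [1]. The passage from binary to real independence is also used for signature codes [3]. Dimakis, Smarandache and Vontobel [4] derive robust recovery from a stronger hypothesis, namely that a particular parity-check matrix performs well under linear programming decoding. We assume only that the code is lossless. For ordinary sparsity, $\sigma(G)$ is the "extension constant" of [5].

**Compressed Sensing:** Random sign matrices are restricted isometries once $m\ge CL\log(n/L)$, for a sufficiently large constant $C$ [6]. Applied to a given code, this argument requires either extra rows or a reduction of $L$ by a constant factor. We allow neither, and Theorem 7 shows that the conclusion can then fail. Binary matrices that are not tied to a code can have any $2L$ columns independent with fewer rows than the entropy bound [7], and [8] gives independence thresholds for random sign matrices. Those results concern exact independence.

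**Random Matrices:** Our lower bounds follow the method of splitting the sphere and combining nets with small-ball estimates [9], [10]. The usual failure probability $e^{-cm}$ is too large for the $4^m$ submatrices that arise here. We therefore treat a bounded number of strong paths separately.

**Adder Channels:** The constant in Theorem 5 corresponds to the random coding rate of D'yachkov and Rykov [11] for binary $B_h$ codes; see [12] for this bound and its improvement by expurgation. Vorobyev [13] uses a similar first-moment calculation for noisy averages of codewords. In these works the matrix is freely designed and the gains are prescribed. Here the code is given and the gains are arbitrary complex numbers. We also obtain a bound that is uniform in $L$, and a converse over all generator matrices.

## III. Motivating Example

Propositions 3 and 4 of [1] assert that, for a systematic matrix $G=(I\mid P)$, the estimation error is at most the measurement error. Consider the single-path example of that paper:

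$$G=\begin{pmatrix}1&0&0&0&1&0&0&1\\0&1&0&0&1&1&0&1\\0&0&1&0&0&1&1&0\\0&0&0&1&0&0&1&1\end{pmatrix}.$$

Let the channel be $2e_1$ and the noise be $(-1,1,0,0)^T$. The observation is exactly $Ge_5$, so noise of norm $\sqrt2$ causes an error of norm $\sqrt5$. The assertion fails because the least of the $m$ singular values of a wide matrix does not bound $\|Gx\|/\|x\|$ from below.

The loss can be exponential in $L$. Let $A$ be the $2L\times2L$ binary matrix with $A_{ij}=1$ exactly when $i-j$ is zero or a positive odd number. Let $P$ consist of $2L$ stacked copies of $A$. Since $A$ is unitriangular, each nonzero binary kernel vector of $(I\mid P)$ has weight at least $2L+1$. The code therefore supports $L$ paths. Over the reals, however, $Ax=e_1$ for the signed Fibonacci vector $x=(1,-1,1,-2,3,-5,\dots)^T$. Hence the stability is at most $\sqrt{2L}/F_{2L-1}$, where $F_k$ is the $k$th Fibonacci number. Even the best systematic matrix has stability at most $1$, because it has a column of norm $1$.

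**Why five paths?** The following count is only a guide to the proofs. A random row takes the same value on two disjoint $L$-path channels with unit gains with probability $\binom{2L}{L}4^{-L}$. A code near the entropy bound must separate about $4^m$ such pairs. The deciding quantity is thus $4\binom{2L}{L}4^{-L}$, which is $35/32$ for $L=4$ and $63/64$ for $L=5$.

## IV. System Model

We use the model of [1], initially with one transmit antenna and $n$ receive antennas. The angular channel is a vector $q\in\mathbb C^n$ whose support lies in a family $\mathcal S$ of subsets of $[n]$. The family contains a nonempty set and has the *inclusion property*: subsets of members are members.

**Definition IV.1.** The family $\mathcal S$ is *$L$-dense* if its members have at most $L$ elements and it contains at least half of the $L$-subsets of $[n]$. The main example is the *complete* family of all sets of size at most $L$.

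A code is specified by an $m\times n$ binary matrix $G_0$ of rank $m$ over $\mathbb F_2$. The *syndrome* of a set $S$ is $s(S)=G_0\mathbf 1_S\bmod2$. The code is *lossless* if $s$ is injective on $\mathcal S$. Its *generator matrices* are

$$G=TG_0\bmod 2,\qquad T\in GL_m(\mathbb F_2).$$

For the complete family, these are the full-rank parity-check matrices of an $L$-error-correcting code. The receiver observes $u=Gq+z$, where the product is taken over $\mathbb C$ and $z$ is the measurement error.

### A. Problem Formulation

Let $\mathcal U=\{S\cup S':S,S'\in\mathcal S\}$. This family also has the inclusion property. The differences of two channels are exactly the vectors supported on its members.

**Definition IV.2.** The *stability* of $G$ is
$$\sigma(G)=\min\{\|Gx\|:\ \|x\|=1,\ \operatorname{supp}x\in\mathcal U\}.$$

Since $G$ is real, the minimum is attained at a real vector. The search decoder, which minimizes $\|u-G\hat q\|$ over all channels, has error at most $2\|z\|/\sigma(G)$. Conversely, for each $\zeta>0$ there are two channels at distance $2\zeta/\sigma(G)$ whose measurements are at distance $2\zeta$. Thus every decoder has worst-case error at least $\zeta/\sigma(G)$ when $\|z\|\le\zeta$.

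Our problem is to maximize $\sigma(G)$ over the generator matrices of a given lossless code. Testing a single column gives $\sigma(G)\le\sqrt m$.

### B. Basic Facts

**(F1)** Losslessness gives $|\mathcal S|\le2^m$, and so $|\mathcal U|\le4^m$.

**(F2)** For $U\in\mathcal U$, the columns of $G_U$ are independent over $\mathbb F_2$ [1]. Indeed, if a nonempty $R\subseteq S\cup S'$ had syndrome zero, then $R\cap S$ and $R\setminus S$ would be distinct members of $\mathcal S$ with equal syndromes. In particular, $G_U$ has a square submatrix of order $|U|$ with odd determinant.

**(F3)** A nonsingular $0/1$ matrix of order at most $k$ has norm at most $k$ and determinant of modulus at least $1$. Its least singular value is therefore at least $k^{-k}$. By (F2), every generator matrix has $\sigma(G)\ge m^{-m}$. Hence the lower bounds below need only be proved for large $m$.

**(F4)** Let $T$ be uniform over *all* $m\times m$ binary matrices, and put $G=TG_0\bmod2$. By (F2) for $G_0$, each $G_U$ with $U\in\mathcal U$ has independent uniform entries. Since $T$ is invertible with probability above $1/4$, conditioning on invertibility multiplies any failure probability by at most $4$.

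Put $p_j=\binom{j}{\lfloor j/2\rfloor}2^{-j}$. Erdős's Littlewood–Offord inequality [14] states that, for real $a_1,\dots,a_j$ of modulus at least $\eta$, the random sum $\sum\pm a_i$ lies in a given open interval of length $2\eta$ with probability at most $p_j$. The sequence $p_j$ is nonincreasing, and $p_j\le j^{-1/2}$. From $p_{2k-1}=p_{2k}=\frac12,\frac38,\frac5{16},\frac{35}{128},\frac{63}{256}$ for $k=1,\dots,5$, one checks that

$$p_j^{1/j}\ \text{ is increasing for }1\le j\le10.\tag{1}$$

## V. Stable Generator Matrices

### A. Channels with Five or More Paths

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $L\ge5$ and $n\ge3L$, and let a code with $m$ rows be lossless on an $L$-dense family. Then all but a fraction at most $e^{-cm}$ of its generator matrices satisfy*
$$\sigma(G)\ge c\sqrt m.$$

*Proof.* By (F3), we may assume that $m$ exceeds a suitable absolute constant. Draw $G$ as in (F4). We check the hypotheses of Lemmas 2 and 3 below, and then combine their conclusions. By (F1) and (F2), we have $\binom nL\le2^{m+1}$ and $L\le m$.

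- First, $\binom nL\ge\binom{3L}{L}\ge(27/4)^L/(3L+1)$, and $\log(27/4)>8/3$. Hence $2L\le3m/4$ for large $m$. Lemma 2 applies with $\delta=1/4$, and we fix its constant $K$.

- Second, $(n/L)^L\le2^{m+1}$ gives $n\le2m\,2^{m/L}$. So $\mathcal U$ has at most $(2m)^j2^{jm/L}$ members of size $j$, and none if $j>2L$. For $j\le10$, (1) gives
$$p_j2^{j/L}\le p_{10}^{j/10}2^{j/5}=(63/64)^{j/10}.$$
For $10\le j\le2L$, we have $p_j2^{j/L}\le4p_{10}=63/64$. Thus Lemma 3 applies with this $K$ and $\beta=(63/64)^{1/10}$.

- Third, suppose that the conclusions of both lemmas hold. Let $x$ be a real unit vector with support in $\mathcal U$. Write $x=h+y$, where $h$ keeps the $K$ entries of largest modulus. If $\|y\|\le c_1/16$, then $\|h\|\ge1/2$. With $B=2G-\mathbf 1\mathbf 1^T$, we have
$$Gx=Gh+\tfrac12\Big(\sum_iy_i\Big)\mathbf 1+\tfrac12By,$$
and therefore
$$\|Gx\|\ge c_1\sqrt m\,\|h\|-4\sqrt m\,\|y\|\ge c_1\sqrt m/4.$$
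If instead $\|y\|>c_1/16$, then $\|y\|\ge1/m$, and Lemma 2 gives $\|Gx\|\ge c_1\sqrt m/(32\sqrt K)$.

By (F4), the fraction of generator matrices for which either lemma fails is at most $4(2e^{-2m}+e^{-c_1m})$. Both $K$ and $c_1$ are absolute, so the theorem follows. ∎

**Lemma 2 (Weak paths).** *Fix $\delta\in(0,1)$ and let $K=\lceil10^{10/\delta}\rceil$. Let $\tau(x)$ be the norm of $x$ after its $K$ entries of largest modulus are removed. Suppose that every member of $\mathcal U$ has size at most $(1-\delta)m$. Draw $G$ as in (F4), and put $B=2G-\mathbf 1\mathbf 1^T$. For $m\ge m_0(\delta)$, the following hold with probability at least $1-2e^{-2m}$:*

1. *$\|B_U\|\le8\sqrt m$ for all $U\in\mathcal U$.*
2. *$\|Gx\|\ge\tau(x)\sqrt m/(2\sqrt K)$ for every real unit vector $x$ with support in $\mathcal U$ and $\tau(x)\ge1/m$.*

**Lemma 3 (Strong paths).** *Fix $K\ge1$ and $\beta\in(0,1)$. There is $c_1=c_1(K,\beta)\in(0,1)$ with the following property. Suppose that $\mathcal U$ has at most $(2m)^j(\beta/p_j)^m$ members of size $j$, for $1\le j\le K$. Draw $G$ as in (F4). For $m\ge m_0(K,\beta)$, with probability at least $1-e^{-c_1m}$,*
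$$\|Gh+t\mathbf 1\|\ge c_1\sqrt m\,\|h\|$$
*for all real $t$ and all real $h$ whose support lies in $\mathcal U$ and has size at most $K$.*

The lemmas are proved in Appendices A and B.

*Remark.* Some lower bound on $n/L$ is needed. The repetition code has $n=2L+1$ and $m=2L$. Take a real unit kernel vector of any of its generator matrices and delete the smallest entry. The resulting $x$ has $\|Gx\|^2\le m/n\le\|x\|^2$, so $\sigma(G)\le1$.

*Remark.* In [1], the thermal noise in a measurement is proportional to the norm of the corresponding row. Theorem 1 remains optimal when this is taken into account. Scaling every row to unit norm leaves stability at least $c\sqrt{m/n}$. Any complex $m\times n$ matrix with unit rows has a column of norm at most $\sqrt{m/n}$. For the complete family, no choice of $m$ combiners improves the stability by more than a constant factor.

### B. General Support Families

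Without density, the same tools still give bounded noise amplification.

**Theorem 4.** *For each $\delta\in(0,1)$ there is $c(\delta)>0$ with the following property. Let a code with $m$ rows be lossless on a family whose members have size at most $(1-\delta)m/2$. Then some generator matrix has $\sigma(G)\ge c(\delta)$.*

*Proof.* By (F3) and (F4), we may assume that $m$ is large and choose a generator matrix satisfying the conclusions of Lemma 2. Write a real unit vector with support in $\mathcal U$ as $x=h+y$, as before, and put $\alpha=K^{-K}$.

If $\|y\|>\alpha/(4\sqrt{Km})$, then $\|y\|\ge1/m$, and Lemma 2 gives $\|Gx\|\ge\alpha/(8K)$.

Otherwise, by (F2) and (F3), there are at most $K$ rows on which $Gh$ has norm at least $\alpha\|h\|\ge\alpha/2$. Each entry of $Gy$ has modulus at most $\sqrt m\|y\|$. So $Gy$ has norm at most $\alpha/4$ on these rows, and $\|Gx\|\ge\alpha/4$. ∎

Theorem 5(b) below shows that this bound cannot be replaced by one that grows with $m$.

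## VI. Channels with at Most Four Paths

In this section $L\le4$ and $p=p_{2L}$, so that $p>1/4$. Define
$$\theta_L=\frac{2}{\log(1/p_{2L})}.$$

| $L$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\theta_L$ | 2 | 1.413… | 1.191… | 1.069… |

For an $L$-dense family, the entropy bound (F1) reads $m\ge L\log n-O(1)$. We show that $\theta_L$ is the factor by which this bound must be exceeded to guarantee optimal stability. The same formula gives $\theta_5=0.988\ldots<1$, in agreement with Theorem 1.

### A. The Number of Measurements Needed for Stability

Call two disjoint $L$-sets $S,S'$ a *confusable pair* for $G$ if their $2L$ columns are independent over $\mathbb F_2$ and, over the reals,
$$G(\mathbf 1_S-\mathbf 1_{S'})=e_1.\tag{2}$$
If both sets belong to $\mathcal S$, then $\sigma(G)\le1/\sqrt{2L}$.

**Theorem 5.** *Fix $L\le4$ and $\varepsilon>0$.*

*(a) If $m\ge(\theta_L+\varepsilon)L\log n$, then every code with $m$ rows that is lossless on an $L$-dense family has a generator matrix with $\sigma(G)\ge c(\varepsilon)\sqrt m$.*

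*(b) If $n$ is large and $L\log n+8\le m\le(\theta_L-\varepsilon)L\log n$, then there are an $L$-dense family and a lossless code with $m$ rows such that every generator matrix has $\sigma(G)\le1/\sqrt{2L}$.*

*Proof.* Note that $2^{2/\theta_L}=1/p$.

In (a), the hypothesis gives $n\le(\beta p^{-1/(2L)})^m$ for some $\beta<1$ depending only on $L$ and $\varepsilon$. By (1), $n^j\le(\beta/p_j)^m$ for $1\le j\le2L$. Lemma 3 with $K=2L$, together with (F3) and (F4), proves the claim.

For (b), let $G_0$ be a uniformly random $m\times n$ binary matrix. Call a subset of $[n]$ *small* if it has at most $L$ elements. The number of small sets is $N\le2n^L\le2^{m-7}$.

Give the nonempty small sets independent uniform priorities in $[0,1]$, and give the empty set priority $2$. A small set *leads* if it has the highest priority among the small sets with its syndrome. Let $\mathcal S$ consist of the small sets all of whose subsets lead. Then $\mathcal S$ has the inclusion property, and $s$ is injective on it. We proceed in four steps.

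- First, we check density and rank. Two distinct sets have equal syndromes with probability $2^{-m}$. So a given $L$-set is missing from $\mathcal S$ with probability at most $2^LN2^{-m}\le1/8$. By Markov's inequality, $\mathcal S$ is $L$-dense with probability at least $3/4$. Also, $G_0$ has rank $m$ with probability at least $1-2^{m-n}$.

- Second, we bound the number of small sets sharing a syndrome. The probability that some $2m$ small sets with $\mathbb F_2$-independent indicators share a syndrome is at most $2^m(N2^{-m})^{2m}\le2^{-m}$. Outside this event, the small sets with any one syndrome span a space of dimension below $2m$. Their union then has at most $L(2m-1)$ elements, so there are at most $D=(2Lm)^L$ of them.

- Third, we find many confusable pairs. Put $M=120m^2D^{31}$ and $\nu=\lfloor n/(2LM)\rfloor$. Select $M$ disjoint batches of $2L\nu$ columns. The upper bound on $m$ makes $n^{2L}p^m$ exponentially large in $m$, while $M$ is polynomial in $m$. Hence $\nu^{2L}p^m\to\infty$.

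  Fix $T\in GL_m(\mathbb F_2)$. The matrix $TG_0\bmod2$ is uniform. By Lemma 6 below, each batch independently contains a confusable pair for it with probability at least $1/2$. By Hoeffding's inequality, at least $M/4$ batches do so, except with probability $e^{-M/8}$.

- Fourth, we show that one of these pairs lies in $\mathcal S$. Condition on any $G_0$ that satisfies the conclusions of the second step and, for this $T$, the third step. Choose one pair from each successful batch. The nonempty subsets of the two sets in a pair have distinct nonzero syndromes, and there are at most $30$ of them. Each syndrome occurs in at most $D$ chosen pairs. We can therefore greedily keep $M/(120D)=m^2D^{30}$ pairs with no syndrome in common.

  The leaders of distinct syndromes are chosen independently. So each kept pair lies in $\mathcal S$ with probability at least $D^{-30}$, independently of the others. The probability that none does is at most $e^{-m^2}$.

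There are fewer than $2^{m^2}$ choices of $T$. The construction thus fails with probability at most
$$\tfrac14+2^{m-n}+2^{-m}+2^{m^2}\big(e^{-M/8}+e^{-m^2}\big),$$
which is less than $1$ for large $n$. ∎

**Lemma 6.** *Let $L\le4$, $m\to\infty$ and $\nu^{2L}p^m\to\infty$. Then a uniformly random $m\times2L\nu$ binary matrix has a confusable pair with probability tending to $1$.*

The lemma is proved in Appendix C.

*Remark.* If $m-L\log n\to\infty$, the first step shows that the family in (b) can be taken to contain a $1-o(1)$ fraction of all $L$-sets.

### B. BCH Codes

The family in Theorem 5(b) omits some supports. For the complete family, we prove a converse for almost all generator matrices.

**Theorem 7.** *Fix $L\le4$ and $\Lambda\ge1$. Let a code be lossless on the complete family, with $2^m\le\Lambda n^L$. As $n\to\infty$, a $1-o(1)$ fraction of its generator matrices satisfy $\sigma(G)\le\sqrt{L/2}$.*

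The proof is in Appendix D. The primitive $L$-error-correcting BCH codes have $2^m\le(n+1)^L$, so they satisfy the hypothesis. Together with Theorem 1, this shows that a typical generator matrix of a long BCH code has stability of order $\sqrt m$ if and only if $L\ge5$.

## VII. Multiple Transmit and Receive Antennas

With arrays at both ends, the angular channel is an $n_r\times n_t$ matrix $Q$ with at most $L$ nonzero entries. The scheme of [1] collects the $m_rm_t$ measurements $G_rQG_t^T$.

**Corollary 8.** *Let $L\ge5$ and $n_r,n_t\ge3L$. Any receive and transmit codes that are lossless on the complete families have generator matrices such that*
$$\|G_r(Q-Q')G_t^T\|_F\ge c^2\sqrt{m_rm_t}\,\|Q-Q'\|_F$$
*for all channels $Q,Q'$. The order $\sqrt{m_rm_t}$ is optimal.*

*Proof.* Choose both matrices by Theorem 1, and put $\Delta=Q-Q'$. Each column of $\Delta$ and each row of $G_r\Delta$ has at most $2L$ nonzero entries. Hence
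$$\|G_r\Delta G_t^T\|_F\ge\sigma(G_t)\|G_r\Delta\|_F\ge\sigma(G_t)\sigma(G_r)\|\Delta\|_F.$$
A matrix $\Delta$ with one nonzero entry shows optimality. ∎

## VIII. Conclusion

The robustness of source coding based channel estimation depends on the generator matrix chosen for the code. With five or more paths, random row operations give the optimal order of stability at no cost in measurements. With fewer paths, guaranteeing this for all $L$-dense families costs the factor $\theta_L$.

The constants in our proofs are very small, so the results are scaling laws and do not give useful numerical bounds for short arrays. They also do not address decoding complexity. For $L\in\{2,3,4\}$ and the complete family, we do not know whether a few exceptional generator matrices of BCH codes reach stability $c\sqrt m$. For $L=2$, such matrices would keep any four columns independent over $\mathbb R$ after the deletion of $\lfloor c^2m/8\rfloor$ rows. They would therefore improve Lindström's rate $1/2$ for binary $B_2$ codes (see [12]).

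## Appendix A: Proof of Lemma 2

Each $B_U$ has independent uniform signs as entries. Take $1/4$-nets of the unit spheres of $\mathbb R^U$ and $\mathbb R^m$, each of size at most $9^m$. Then $\|B_U\|$ is at most twice the maximum of $\langle B_Uv,w\rangle$ over the nets. By Hoeffding's inequality, each such value exceeds $4\sqrt m$ with probability at most $e^{-8m}$. By (F1), part 1 fails with probability at most $324^me^{-8m}\le e^{-2m}$.

For part 2, let $H(x)$ index the $K$ entries of $x$ of largest modulus, with ties broken by index. Let $\mu(x)$ be the least of these $K$ moduli, and put
$$\eta(x)=\max\{\mu(x),\ \tau(x)/\sqrt K\}.$$
For the vectors under consideration, $1/(m\sqrt K)\le\eta(x)\le1$.

**Small-ball bound.** For a uniform sign vector $\xi$, any real $t$ and any $\lambda\ge1$, we claim that
$$\mathbb P\big(|\langle\xi,x\rangle+t|\le\lambda\eta(x)\big)\le3\lambda/\sqrt K.\tag{3}$$

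If $\eta=\mu$, condition on the signs outside $H(x)$. Cover the relevant interval by $\lfloor\lambda\rfloor+1\le2\lambda$ open intervals of length $2\eta$. Erdős's inequality gives (3).

Otherwise, condition on the signs inside $H(x)$. The Berry–Esseen theorem holds with constant at most $1$ [15]. So the distribution function of the remaining sum differs from that of $N(0,\tau^2)$ by at most
$$\sum_{i\notin H(x)}|x_i|^3/\tau^3\le\mu/\tau\le1/\sqrt K.$$
The probability in (3) is then at most $(2\lambda/\sqrt{2\pi}+2)/\sqrt K\le3\lambda/\sqrt K$.

Now let $0<\eta_0\le\eta(x)$, and let $Z=\langle\xi,x\rangle+t$. By (3),
$$\mathbb E\,e^{-Z^2/(11\eta_0)^2}\le\frac{33}{\sqrt K}\sum_{j\ge0}(j+1)e^{-j^2}\le\frac{66}{\sqrt K}.$$
Independence of the rows and Markov's inequality give
$$\mathbb P\big(\|Bx+t\mathbf 1\|\le11\eta_0\sqrt m\big)\le(66e/\sqrt K)^m\le(180/\sqrt K)^m.\tag{4}$$

**Nets.** Classify the vectors $x$ by their support $U$, the set $H(x)$, and the power of two $\eta_0$ with $\eta_0\le\eta(x)<2\eta_0$. There are at most $4^mm^{O(1)}$ classes, where the implied constants depend only on $K$.

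Within a class, the coordinates in $H(x)$ lie in a unit ball, and the others lie in a ball of radius $2\eta_0\sqrt K$. A ball of radius $R$ in $\mathbb R^d$ is covered by $(1+2R/\rho)^d$ balls of radius $\rho$. Apply this to both balls with $\rho=\eta_0/3$. The resulting product cells have diameter below $\eta_0$. Choose one vector of the class from each cell that meets it. This gives an $\eta_0$-net, contained in the class, of size at most
$$(7/\eta_0)^K(13\sqrt K)^{(1-\delta)m}.$$

Apply (4) to every net point and every integer multiple $t$ of $\eta_0$ with $|t|\le\sqrt m+1$. The probability that any of these events occurs is at most
$$m^{O(1)}\big(4\cdot13\cdot180\,K^{-\delta/2}\big)^m\le m^{O(1)}10^{-m}\le e^{-2m}.$$

**Approximation.** Assume that none of these events occurs and that part 1 holds. Suppose that $\|Gx\|\le\eta_0\sqrt m$. Take a net point $x'$ of the class of $x$ within $\eta_0$ of $x$, and a grid value $t$ within $\eta_0$ of $\sum_ix_i$. Since $2Gx=Bx+(\sum_ix_i)\mathbf 1$, we obtain
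$$\|Bx'+t\mathbf 1\|\le(2+8+1)\eta_0\sqrt m,$$
which is a contradiction. Hence $\|Gx\|>\eta_0\sqrt m\ge\tau(x)\sqrt m/(2\sqrt K)$. ∎

## Appendix B: Proof of Lemma 3

Choose $\gamma\in(0,1/2)$ such that $\beta'=\beta\,2^{H_2(\gamma)+K\gamma}<1$, where $H_2$ is the binary entropy function.

Let $U\in\mathcal U$ have size $j$, with $1\le j\le K$. Consider an affine hyperplane of $\mathbb R^U$ whose normal vector has no zero entry. By Erdős's inequality, it contains a given row of $G_U$ with probability at most $p_j$. The probability that it contains all but at most $\gamma m$ rows is therefore at most
$$2^{H_2(\gamma)m}p_j^{(1-\gamma)m}\le\big(2^{H_2(\gamma)+K\gamma}p_j\big)^m,$$
where we used $p_j\ge2^{-K}$.

Such hyperplanes cut out at most $2^{2^K}$ different subsets of $\{0,1\}^U$. By the hypothesis, the union of these events over all $U$ has probability at most $K2^{2^K}(2m)^K(\beta')^m$, which is exponentially small.

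Assume that none of these events occurs. Then *every* affine hyperplane of $\mathbb R^U$ misses more than $\gamma m$ rows of $G_U$. To see this, pass to the support of its normal vector, which also belongs to $\mathcal U$.

It follows that, as long as at most $\gamma m$ rows have been removed, the remaining rows include $j+1$ affinely independent ones. Removing such groups in turn gives at least $\gamma m/(K+1)$ disjoint groups. On each group, $(G_U\mid\mathbf 1)$ is a nonsingular $0/1$ matrix of order at most $K+1$. By (F3), every $h$ supported on $U$ satisfies
$$\|Gh+t\mathbf 1\|^2\ge\frac{\gamma m}{K+1}(K+1)^{-2(K+1)}\big(\|h\|^2+t^2\big).$$
A sufficiently small $c_1$ gives the lemma. ∎

## Appendix C: Proof of Lemma 6

**Balanced rows.** Call $\omega\in\{0,1\}^{2L}$ *balanced* if its two halves have equal sums. A uniform vector is balanced with probability $p$. For $E\subseteq[2L]$, put $\omega(E)=\sum_{i\in E}\omega_i$, and let $\kappa_E$ be the mean of $(-1)^{\omega(E)}$ over balanced vectors. The indicator $f$ of balance has the Fourier expansion
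$$f(\omega)=p\sum_E\kappa_E(-1)^{\omega(E)}.\tag{5}$$

Balanced vectors have even weight, so $\kappa_E=\kappa_{E^c}$. Complementing the second half maps them onto the vectors of weight $L$. Hence $|\kappa_E|$ depends only on $|E|$. It is $0$ for odd $|E|$, equals $1/(2L-1)$ for $|E|=2$, and is below $1$ for $0<|E|<2L$.

Put $\chi_r=\sum_{E\subseteq[r]}\kappa_E^2$. Parseval's identity gives $\chi_{2L}=1/p$, and pairing each set with its complement gives $\chi_{2L-1}=1/(2p)$. Since $L\le4$, we also have
$$\chi_r=1+\binom r2(2L-1)^{-2}<1.07\qquad(r<L).\tag{6}$$
These facts imply
$$\chi_r\le p^{-r/(2L)}\qquad(1\le r\le2L).\tag{7}$$
For $r<L$, this follows from (6) and $p^{-r/(2L)}\ge2^{1/8}>1.07$. For $L\le r<2L$, it follows from $\chi_r\le1/(2p)\le p^{-1/2}$, since $p>1/4$. For $r=2L$, it is an equality.

**Second moment.** Divide the columns into $2L$ groups of size $\nu$. Consider tuples with one column from each group, where the first $L$ columns form $S$ and the rest form $S'$. Let $X$ count the tuples satisfying (2). Then
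$$\mathbb EX=\nu^{2L}p'p^{m-1},\qquad p'=\binom{2L}{L+1}4^{-L}.$$

Disjoint tuples are independent. If two tuples share exactly $r$ columns, then (5) shows that a row is balanced on both with probability $p^2\chi_r$. Ignoring the condition on the first row and using (7), we obtain
$$\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le\frac1{(p')^2}\sum_{r=1}^{2L}\binom{2L}{r}\nu^{-r}\chi_r^{m-1}\le\frac1{(p')^2}\sum_{r=1}^{2L}\binom{2L}{r}\big(\nu^{2L}p^m\big)^{-r/(2L)}\to0.$$
Thus $X\ge\mathbb EX/2$ with probability tending to $1$.

**Independence.** Condition on a tuple satisfying (2). Its $2L$ columns sum to $e_1\ne0$ modulo $2$. A nonempty proper subset $E$ of them sums to zero with probability at most $((1+\kappa_E)/2)^{m-1}=o(1)$. So the expected number of dependent tuples counted by $X$ is $o(\mathbb EX)$. By Markov's inequality, an independent one exists with probability tending to $1$. ∎

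## Appendix D: Proof of Theorem 7

We use the notation of Appendix C. Implied constants depend only on $\Lambda$.

**Popular syndromes.** Let $\mathcal A_v$ be the set of ordered $2L$-tuples of distinct indices whose syndrome is $v$. By (F2), $\mathcal A_0$ is empty. By losslessness, any $L$ entries of a tuple in $\mathcal A_v$ determine the set of the other entries. Hence $|\mathcal A_v|\le24n^L$.

Call $v$ *popular* if $|\mathcal A_v|\ge n^L/(4\Lambda)$. For large $n$ there are at least $n^{2L}/2$ tuples, and unpopular syndromes account for at most $n^{2L}/4$ of them. So at least $n^L/96\ge2^m/(96\Lambda)$ syndromes are popular.

Let $T$ be uniform in $GL_m(\mathbb F_2)$. The columns of $T^{-1}$ are independent uniform vectors conditioned on an event of probability above $1/4$. Hence one of them is popular, except with probability at most $4(1-1/(96\Lambda))^m$.

Fix $i$ and a popular $v$, and condition on $Tv=e_i$. The other $m-1$ rows of $T$ are independent uniform vectors of $v^\perp$, conditioned on being linearly independent. We drop the latter conditioning at the cost of a factor of $4$.

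Let $X$ count the tuples of $\mathcal A_v$ on which all the corresponding $m-1$ rows of $G$ are balanced. Such a tuple gives $G(\mathbf 1_S-\mathbf 1_{S'})=ke_i$ with $|k|\le L$, and so $\sigma(G)\le\sqrt{L/2}$. By a union bound over $i$, it suffices to show that $\mathbb P(X=0)$ is exponentially small in $m$, uniformly in $v$.

**Correlations.** For a tuple $a$, write $a_E$ for the set of its entries in the positions $E$. If $w$ is uniform in $v^\perp$, the mean of $(-1)^{\langle w,g\rangle}$ is $1$ for $g\in\{0,v\}$ and $0$ otherwise. By (5) and (F2), a row is balanced on $a\in\mathcal A_v$ with probability $2p$. It is balanced on both $a$ and $b$ with probability
$$p^2\sum_{(E,F):\ s(a_E)+s(b_F)\in\{0,v\}}\kappa_E\kappa_F.\tag{8}$$

Let $V(a,b)$ consist of the sets $F$ for which $s(b_F)$ lies in the span of the columns of $G_0$ indexed by $a$. This collection is closed under complements. Put
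$$\psi(a,b)=\tfrac12\sum_{F\in V(a,b)}\kappa_F^2.$$
Each $F\in V(a,b)$ occurs in exactly two terms of (8), and no other $F$ occurs. The same holds for $E\in V(b,a)$. By the Cauchy–Schwarz inequality, (8) is at most $(2p)^2\sqrt{\psi(a,b)\psi(b,a)}$. The arithmetic–geometric mean inequality and symmetry now give
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le\frac1{|\mathcal A_v|^2}\sum_{a,b\in\mathcal A_v}\psi(a,b)^{m-1}.\tag{9}$$

**Counting.** Fix $a$ and one of the boundedly many possible collections $V$. Let $W$ be the union of the members of $V$ of size at most $L$, and put $r=\min\{|W|,L\}$.

Suppose that $V(a,b)=V$. For each $F\in V$ with $|F|\le L$, the syndrome $s(b_F)$ takes one of $4^L$ values, and it determines $b_F$. So the entries of $b$ in $W$ have $O(1)$ possibilities. Since any $L$ entries determine the set of the others, there are $O(n^{L-r})$ such tuples $b$. They form a fraction $O(n^{-r})=O(2^{-mr/L})$ of $\mathcal A_v$.

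For each $F\in V$, either $F$ or its complement is contained in $W$. There are three cases.

- If $r=0$, then $\psi=1$. These pairs contribute at most $1$ to (9).
- If $1\le r<L$, then $\psi\le\chi_r<1.07$ by (6). These pairs contribute $O\big((1.07\cdot2^{-1/4})^m\big)$.
- If $r=L$, then $\psi\le1/(2p)$. These pairs contribute $O\big((4p)^{-m}\big)$.

The last two contributions are exponentially small, because $1.07<2^{1/4}$ and $p>1/4$. Chebyshev's inequality completes the proof. ∎
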